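\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{formal}{Theorem 1}
\newcommand{\E}{\mathbb{E}}

\title{Exponential Clocks for the First Order Correction to\\ Distribution Matching Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample picked from a batch according to its importance weight follows the target distribution only approximately. Gideoni and Gal compute the $1/N$ term of this error for batch size $N$, with an $O(N^{-3/2})$ remainder when the weights have three moments. Their proof controls the total weight of the batch through a case split, Rosenthal's inequality, a truncation, and Hoeffding's inequality. We give a half-page proof that needs none of these. Viewing resampling as a race between exponential clocks, we write the transition kernel as the mean of a bounded function of the smallest of $N-1$ uniform variables, whose moments are known exactly. A second order Taylor expansion then proves the theorem under the same assumptions, with the optimal remainder $O(N^{-2})$.
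\end{abstract}

\section{Introduction}
The subject of this paper is the error made by resampling from a finite batch. If one of $N$ proposals is kept, with probability proportional to its importance weight, how far is its distribution from the target? Intuitively, the total weight of a large batch is nearly constant, so dividing by it should cause only a small distortion.

\citet{gideoni2026} meet this question in Distribution Matching Evolution (DME), a search method that performs one such resampling per generation. Their main theorem identifies the distortion to first order in $1/N$. To prove it they expand the reciprocal of the total weight around its mean. Most of the work goes into the remainder, since the total can be very large or close to zero. They treat the first possibility with Rosenthal's inequality, and the second by truncating the weights and applying Hoeffding's inequality.

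Both difficulties disappear if we expand in a different variable. Give each proposal an exponential clock whose rate is its weight, and record when the first of a given proposal's competitors rings. Measured as a quantile, this time is a minimum of independent uniform variables, \emph{whatever the distribution of the weights}. There is then no sum of random variables left to estimate.

We first recall the transition kernel and two elementary facts about clocks, then explain the argument and state the results. The complete proof is in Appendix~\ref{app:proofs}.

\section{Preliminaries}
This section sets up the two ingredients. We begin with the kernel to be approximated, and afterwards turn to the clocks used to rewrite it.

\subsection{Sampling and Resampling}
\label{sec:kernel}
The setting is that of \citet{gideoni2026}. A positive reward $R$ defines a target density $\pi=R^\beta/Z$, and $p(\cdot|x)$ is a positive proposal density. On a discrete space, integrals are sums. From the current state $x$, DME draws $Y_1,\dots,Y_N$ independently from $p(\cdot|x)$ and moves to $Y_j$ with probability proportional to $w_j=R(Y_j)^\beta/p(Y_j|x)$. This step is sampling-importance-resampling (SIR) \citep{rubin1987}.

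Rescaling the weights changes nothing, so we work with $W_j\coloneqq w_j/Z=\pi(Y_j)/p(Y_j|x)$. These are IID copies of a positive variable $W$ with $\E[W]=1$. For a fixed destination $x'$, write
\begin{equation}
a\coloneqq\frac{\pi(x')}{p(x'|x)},\qquad
m\coloneqq\E[W^2]=\int\frac{\pi(y)^2}{p(y|x)}\,dy,\qquad
D(x'|x)\coloneqq m-a.
\end{equation}
By symmetry, the next state lies in a set $A$ with probability $N\,\E[\mathbf 1\{Y_1\in A\}\,W_1/\sum_jW_j]$. Conditioning on $Y_1$ shows that its density is
\begin{equation}
\label{eqn:kernel}
q(x'|x)=Np(x'|x)\,\E\left[\frac{a}{a+S}\right],\qquad S\coloneqq W_2+\dots+W_N.
\end{equation}

\subsection{Exponential Clocks}
A clock of rate $\lambda$ is a random time which exceeds $t$ with probability $e^{-\lambda t}$. We use two textbook facts. First, the minimum of independent clocks is a clock whose rate is the sum of their rates, because these probabilities multiply. Second, if a random time $X$ has a continuous, strictly increasing distribution function $F$, then $F(X)$ is uniform on $(0,1)$, because $\Pr(F(X)\le v)=F(F^{-1}(v))=v$.

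\section{Resampling as a Race Between Clocks}
The fraction $a/(a+S)$ in equation~\ref{eqn:kernel} is the probability that a clock of rate $a$ rings before clocks of rates $W_2,\dots,W_N$. If the earliest of these competitors rings at time $T$, the clock of rate $a$ wins with probability $1-e^{-aT}$. Unlike the reciprocal of the total weight, this is an easy function to expand.

Given their weights, the competitors run at different rates. Once the weights are averaged out, however, their ringing times are IID with distribution function $F(t)=\E[1-e^{-tW}]$. Hence $F(T)$ is the smallest of $N-1$ independent uniform variables, and its $k$th moment is an explicit number of order $N^{-k}$. To expand $q$ in $1/N$ it is therefore enough to expand $1-e^{-at}$ in powers of $F(t)$, a calculation in which $N$ plays no part.

\subsection{Quality of Approximation}
The first two terms of that expansion are $aF(t)$ and $\frac12a(m-a)F(t)^2$. They produce the target and its correction, respectively.

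\begin{theorem}[First order correction, informal]
\label{thm:main}
If the importance weights have a finite third moment, then
\begin{equation}
q(x'|x)=\pi(x')\left(1+\frac{D(x'|x)}{N}\right)+O(N^{-2}).
\end{equation}
\end{theorem}

This contains Theorem~1 of \citet{gideoni2026}, which has the same assumptions and the remainder $O(N^{-3/2})$. In both statements $x$ and $x'$ are fixed as $N\to\infty$. Keeping track of one constant in our proof shows how the remainder depends on them, and allows it to be integrated over $x'$.

\begin{corollary}[Explicit remainder]
\label{cor:explicit}
Let $\mu\coloneqq\E[W^3]<\infty$, and let $\varepsilon_N(x')\coloneqq q(x'|x)-\pi(x')\left(1+D(x'|x)/N\right)$. For every $N\ge2$,
\begin{equation}
|\varepsilon_N(x')|\le\frac{79\,p(x'|x)\max(a,\sqrt\mu)^3}{N^2}
\qquad\text{and}\qquad
\int|\varepsilon_N(x')|\,dx'\le\frac{158\,\mu^{3/2}}{N^2}.
\end{equation}
\end{corollary}

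In particular, the total variation distance between $q(\cdot|x)$ and $\pi$ is $\frac1{2N}\E_{x'\sim\pi}|D(x'|x)|+O(N^{-2})$.

\section{Related Work}
The closest work is \citet{gideoni2026}, whose theorem we reprove and who also start from equation~\ref{eqn:kernel}. The first order term itself is older. Integrated against a test function, it is the classical asymptotic bias of self-normalized importance sampling \citep{hesterberg1988}, and the pointwise relative error of the SIR density was studied by \citet[Theorem~2]{skare2003}.\footnote{For these two works we rely on the account in \citet[Section~2]{deligiannidis2024}, and have not examined the original proofs.} \citet{agapiou2017} give a nonasymptotic $O(1/N)$ bound on the bias. \citet[Theorem~2.1]{deligiannidis2024} establish its leading term for unbounded weights, assuming also an inverse moment. \citet{shin2026} obtain a remainder that is uniform over bounded test functions when the weights are bounded. Corollary~\ref{cor:explicit} needs neither bounded weights nor an inverse moment.

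The tools we use are standard. Sampling a categorical distribution with competing clocks is the Gumbel-max trick \citep{maddison2016,balog2017}, and it has been applied to importance resampling in the compression literature \citep{theis2022,phan2024}. \citet{shin2026} analyze a different selection rule, a race driven by uniform variables, through its winning score.

Our argument also has an analytic reading. Since $1-F$ is the Laplace transform of $W$, the clock representation is a form of the Laplace transform formula for inverse moments \citep{cressie1981}, and generating functions have been used to expand such moments asymptotically \citep{znidaric2005}. Passing from $t$ to $F(t)$ is a probabilistic version of the usual change of variable in Laplace's method \citep[Chapter~3]{olver1974}. What we add is the observation that, in this combination, the function being expanded is bounded and the moments are exact, so the SIR kernel can be expanded with no tail estimate.

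\section{Discussion}
The third moment enters the proof only through one Taylor bound, so it is easily weakened. Suppose only that $\E[W^s]<\infty$ for some $2<s\le3$. The left side of inequality~\ref{eqn:taylor} below is at most $\min(u^2/2,u^3/6)\le u^s$, so inequality~\ref{eqn:global} holds with exponent $s$ in place of $3$. As $\E[F(T)^s]\le\E[F(T)^3]^{s/3}=O(N^{-s})$, the remainder becomes $O(N^{1-s})$. The original rate $N^{-3/2}$ thus needs only a moment of order $5/2$.

On the other hand, no stronger moment assumption can improve the rate $N^{-2}$. Take three destinations with weights $a_1<a_2<a_3$. As a function of $a$, the ratio $q/\pi=N\,\E[1/(a+S)]$ has second divided difference
\begin{equation}
N\,\E\left[\frac1{(a_1+S)(a_2+S)(a_3+S)}\right]\ge N\,\E\left[\frac1{(a_3+S)^3}\right]\ge\frac{N}{(a_3+N-1)^3},
\end{equation}
by Jensen's inequality. The approximation $1+(m-a)/N$ is affine in $a$, so its second divided difference is zero. The remainder therefore cannot be $o(N^{-2})$ at all three destinations.

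One limitation is shared with the original theorem. The expansion describes a single step, and is informative only when $N$ is large compared to the weights involved. A sharply peaked target may require very large batches to reach this regime.

\appendix

\section{Proofs}
\label{app:proofs}
We now state Theorem~\ref{thm:main} precisely. \citet{gideoni2026} also assume that $\chi^2(\pi\|p(\cdot|x))=m-1$ is finite, which already follows from the third moment condition.

\begin{formal}[First order correction]
Let $q$ be the DME kernel of equation~\ref{eqn:kernel}, and fix $x$ and $x'$. Suppose that $p(\cdot|x)$ has full support and that $\E|w_j-Z|^3<\infty$, or equivalently $\E[W^3]<\infty$. Then, as $N\to\infty$,
\begin{equation}
q(x'|x)=\pi(x')\left(1+\frac{D(x'|x)}{N}\right)+O(N^{-2}),
\qquad
D(x'|x)=\int\frac{\pi(y)^2}{p(y|x)}\,dy-\frac{\pi(x')}{p(x'|x)}.
\end{equation}
\end{formal}

\begin{proof}[Proof of Theorem~\ref{thm:main}, First order correction]
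Let $N\ge2$ and $D=m-a$. Take rate one exponential variables $E_2,\dots,E_N$, independent of each other and of the weights, and set $T\coloneqq\min_{j\ge2}E_j/W_j$. Given the weights, $T$ is exponential with rate $S$, so $e^{-aT}$ has conditional mean $S/(a+S)$. Equation~\ref{eqn:kernel} becomes
\begin{equation}
\label{eqn:race}
q(x'|x)=Np(x'|x)\,\E\left[1-e^{-aT}\right].
\end{equation}
Unconditionally, the $E_j/W_j$ are IID with the continuous, strictly increasing distribution function $F(t)=\E[1-e^{-tW}]$, $t\ge0$. So $F(T)$ is the minimum of $N-1$ independent uniform variables, and
\begin{equation}
\label{eqn:moments}
\E[F(T)^k]=\int_0^1kv^{k-1}(1-v)^{N-1}\,dv=\frac{k!}{N(N+1)\cdots(N+k-1)}.
\end{equation}

Next we expand $1-e^{-at}$ in powers of $F(t)$. Taylor's theorem gives
\begin{equation}
\label{eqn:taylor}
\left|1-e^{-u}-u+u^2/2\right|\le u^3/6\qquad(u\ge0).
\end{equation}
Taking $u=tW$ and averaging yields $F(t)=t-mt^2/2+O(t^3)$, as $\E[W^3]<\infty$. Hence both $1-e^{-at}$ and $aF(t)+\frac{aD}2F(t)^2$ equal $at-a^2t^2/2+O(t^3)$ as $t\to0$. It follows that, for a constant $C$ independent of $N$,
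\begin{equation}
\label{eqn:global}
\left|1-e^{-at}-aF(t)-\frac{aD}2F(t)^2\right|\le C\,F(t)^3\qquad\text{for all }t>0.
\end{equation}
Indeed, this holds on some interval $(0,\delta)$ because $F(t)/t\to1$. It holds for $t\ge\delta$ because the left side is bounded and $F(t)\ge F(\delta)>0$.

Finally, put $t=T$ in inequality~\ref{eqn:global} and take expectations. By equations~\ref{eqn:race} and~\ref{eqn:moments},
\begin{equation}
\label{eqn:final}
q(x'|x)=Np(x'|x)\left(\frac aN+\frac{aD}{N(N+1)}+O(N^{-3})\right)
=\pi(x')\left(1+\frac D{N+1}\right)+O(N^{-2}).
\end{equation}
Since $\frac1{N+1}=\frac1N+O(N^{-2})$, this is the claim.
\end{proof}

The corollary, which is not needed for the theorem, only requires a value for $C$.

\begin{proof}[Proof of Corollary~\ref{cor:explicit}, Explicit remainder]
Let $b\coloneqq\max(a,\sqrt\mu)$. By Cauchy--Schwarz, $1\le m\le\sqrt{\E[W]\,\E[W^3]}=\sqrt\mu$, so $1$, $a$, $m$ and $|D|$ are all at most $b$. Write $r(t)$ for the expression inside the absolute value in inequality~\ref{eqn:global}. We show that $C=13b^3$ works.

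First let $t\le1/b$. From $u-u^2/2\le1-e^{-u}\le u$ we get $t-mt^2/2\le F(t)\le t$. Thus $F(t)\ge t/2$ and $0\le t^2-F(t)^2\le mt^3$. Applying these bounds and inequality~\ref{eqn:taylor} to the identity
\begin{equation}
r(t)=\left(1-e^{-at}-at+\frac{a^2t^2}2\right)-a\left(F(t)-t+\frac{mt^2}2\right)+\frac{aD}2\left(t^2-F(t)^2\right)
\end{equation}
gives $|r(t)|\le\left(\frac16+\frac16+\frac12\right)b^3t^3\le8b^3F(t)^3$. If instead $t\ge1/b$, then $z\coloneqq bF(t)\ge bF(1/b)\ge\frac12$, so
\begin{equation}
|r(t)|\le1+z+z^2/2\le(8+4+1)z^3=13b^3F(t)^3.
\end{equation}

By equation~\ref{eqn:moments} with $k=3$, the final remainder in equation~\ref{eqn:final} is at most $78\,p(x'|x)b^3/N^2$ in absolute value. Replacing $N+1$ by $N$ adds at most $p(x'|x)\,a|D|/N^2\le p(x'|x)b^3/N^2$, which proves the pointwise bound. The integrated bound follows from
\begin{equation}
\int p(x'|x)\,b^3\,dx'\le\int p(x'|x)\left(a^3+\mu^{3/2}\right)dx'=\mu+\mu^{3/2}\le2\mu^{3/2}.\qedhere
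\end{equation}
\end{proof}

\end{document}
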